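# Oversampling Cannot Remove a √r Loss in Nyström Reconstruction of Skew-symmetric Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer late fusion, due to Pan, Lai, Liu and Yan, rebuilds a skew-symmetric comparison matrix from $k$ of its rows by inverting a principal submatrix, the seed. Its stated guarantee is a constant error factor once $k$ is large enough. We show that this guarantee fails, and determine up to absolute constants what the reconstruction can achieve.

On the comparison matrix of a single ranking, every seed of even size gets every reconstructed off-diagonal entry wrong by exactly 1. For general skew-symmetric matrices, we allow the best seed of at most $k$ items and replace its inverse by the best skew-symmetric matrix of rank at most $q$ that commutes with it. This covers spectral truncation and Tikhonov regularization. For even $r$ and $q$ with $2\le r\le q\le k$, the worst-case Frobenius error relative to the best rank-$r$ approximation is
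$$\Theta\Big(r\big/\sqrt{\min\{q-r+2,\ r\}}\Big),$$
independently of $k$. Averaging does remove the loss: the optimal factor for a convex combination of $t$ reconstructions, each using at most $k$ items with $k\ge 2r-2$, is $\Theta(\sqrt{1+r/t})$. The upper bounds choose seeds using the whole matrix.

## 1. Introduction

Pairwise comparisons are naturally stored in a skew-symmetric matrix. Robust late fusion [2] converts several score lists into such matrices and seeks a common low-rank part. To scale this up, Pan et al. [1] solve the problem on $k$ sampled rows, obtain the corresponding columns by skew-symmetry, and fill in the rest by the Nyström formula. Their Theorem 2 asserts that, with fixed probability, the final error is at most $2+3\epsilon$ times the error on the sampled blocks.

In this paper, we ask how accurate the last step can be made. One can sample more items, choose them better, regularize the inverse, or average several runs. We have three results.

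(1) We compute the error on the comparison matrix of one ranking. It is of the same order as the matrix itself for every seed that omits a constant fraction of the items. This gives a counterexample to Theorem 2 of [1] in which all lists agree and the subproblems are solved exactly.

(2) We find the optimal worst-case factor, relative to rank $r$, for one seed with a spectrally regularized inverse. It is $\Theta(r)$ if the inverse is limited to rank $r$, and $\Theta(\sqrt r)$ if rank $2r-2$ is allowed. Further rank and further samples do not change its order. For truncated inverses, the upper and lower bounds in these two cases differ asymptotically by factors below $1.12$ and $1.28$. The lower bound for regularized inverses uses highly coherent matrices.

(3) We show that a constant worst-case factor requires averaging $\Omega(r)$ unregularized reconstructions, whatever fixed seed size is used. This many suffice.

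## 2. Related Work

The method of [1] was inspired by Mackey et al. [3]. Their generalized Nyström bound samples the rows independently of the columns, and samples more rows than columns. In [1], rows and columns have the same indices. We study this principal case. We have not seen the supplementary proof of [1], and our counterexample addresses the printed statement.

When rows and columns may differ, Zamarashkin and Osinsky [4] proved that $r$ of each give Frobenius factor $r+1$. Cortinovis and Kressner [5] derandomized the choice. The principal case can be much worse. For positive semidefinite $m\times m$ matrices, Wang and Zhang [6] proved a lower bound $\Omega(\sqrt{1+mr/k^2})$, both for the standard Nyström method and for the ensemble method of [7] with disjoint samples. Skew-symmetric matrices turn out to admit bounds independent of $m$. We know of no earlier Frobenius bounds of this kind, upper or lower, for that class.

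Oversampling followed by truncation is a standard remedy for a poor seed. With $2r-1$ freely chosen rows and columns, it gives entrywise error at most $2\sigma_{r+1}$ [8]; see [9] for recent refinements. Nakatsukasa and Park [10] use it with random embeddings for symmetric indefinite matrices. Our Theorem 2 shows that it cannot give a constant Frobenius factor in our setting. Chen et al. [11] instead fit the middle matrix by sketched least squares, which lies outside the class we bound.

Our upper bounds adapt volume sampling [12] and the determinant counting of [4], and use a symmetric-polynomial inequality from [13]. Mean-residual formulas and averages of determinantal samples appear for positive semidefinite matrices in [14, 15]. The spectrum of the comparison matrix is classical, as is the fact that its even principal minors equal 1. The least-squares fit of comparisons by score differences is also standard [16]. The main new ingredient is the graded construction of Section 4, which handles all spectral regularizations at once.

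## 3. Problem Formulation

All matrices are real, and $r\ge2$ is even. For a skew-symmetric $A\in\mathbb R^{m\times m}$, let
$$\tau_r(A)=\sum_{i>r}\sigma_i(A)^2$$
be its squared Frobenius distance from the matrices of rank at most $r$.

A *seed* is a set $S\subseteq[m]$. Its elements are *landmarks*, and its *seed matrix* is $W=A_{S,S}$. Given a *core* $Z\in\mathbb R^{S\times S}$, define
$$N(S,Z)=\begin{bmatrix}W&A_{S,S^c}\\ A_{S^c,S}&A_{S^c,S}\,Z\,A_{S,S^c}\end{bmatrix},\qquad N(S)=N(S,W^+).\tag{1}$$
If the base algorithm returns the sampled blocks of $A$, then Algorithm 1 of [1] outputs $N(S)$. Our lower bounds use only the lower right block, so they also apply to $A_{:,S}ZA_{S,:}$.

We call $Z$ *spectral* if $Z^T=-Z$ and $ZW=WZ$. This includes $W^Tg(W^TW)$ for every real function $g$, even one chosen with knowledge of $A$. We call a spectral core *truncated* if also $ZWZ=Z$. This includes $W^+$ and the pseudo-inverse of every skew-symmetric truncated SVD of $W$.

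For even $q$ with $r\le q\le k$, put
$$\gamma_{\rm spec}(r,q,k)=\sup_A\ \inf_{S,Z}\ \frac{\|A-N(S,Z)\|_F}{\sqrt{\tau_r(A)}}.\tag{2}$$
The supremum is over skew-symmetric matrices of all sizes with $\tau_r(A)>0$. The infimum is over seeds with $|S|\le k$ and spectral cores of rank at most $q$.

Define $\gamma_{\rm trunc}(r,q,k)$ in the same way with truncated cores. Define $\gamma_{\rm ens}(r,k,t)$ with convex combinations of $N(S_1),\dots,N(S_t)$, where each $|S_i|\le k$.

## 4. Two Hard Instances

**(1) The comparison matrix.** Let $K_m$ have entries
$$(K_m)_{xy}=\operatorname{sign}(x-y).$$
Up to relabeling, this is the input that [1, 2] build from any score list without ties. Every principal submatrix is again a comparison matrix.

A seed cuts the remaining items into gaps. For $x\notin S$, write
$$a(x)=|\{s\in S:s<x\}|,\qquad \chi_S(x)=(-1)^{a(x)}.$$
We will see that eliminating an even seed only flips the signs of the rows and columns in alternate gaps.

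**(2) The graded comparison matrix.** Let $M$ be even and $L\ge2$ an integer. Take $M$ classes of items, where class $i$ has $L^i$ members. For $x$ in class $i$ and $y$ in class $j$, set
$$(A^{M,L})_{xy}=\operatorname{sign}(i-j)\,L^{-(i+j)/2}.\tag{3}$$
Equivalently, $A^{M,L}=PK_MP^T$, where the columns of $P$ are the normalized class indicators. These columns are orthonormal, so $\tau_r(A^{M,L})=\tau_r(K_M)$.

When $L\gg k$, no seed can balance the scales of two classes. Commutation with the seed matrix then becomes a triangularity condition, which we solve explicitly.

## 5. A Matching Selection Rule

Principal minors of a skew-symmetric matrix are nonnegative, so they can serve as sampling weights.

**Algorithm 1: Averaged principal reconstruction**

*Input:* a skew-symmetric $A$, an even seed size $j$, and an integer $t\ge1$.

1. Replace $j$ by $\min\{j,\operatorname{rank}A\}$.
2. Draw independent $j$-element seeds $S_1,\dots,S_t$ with $\Pr(S)\propto\det A_{S,S}$.
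3. Output $\widehat A=\frac1t\sum_{i=1}^tN(S_i)$.

This rule reads the whole matrix. Its purpose is to show that the lower bounds have the right order.

## 6. Theoretical Analysis

Proofs appear in the supplementary material below. We begin with the comparison matrix.

**Theorem 1.** *Let $A=K_m$.*

*(a) If $|S|$ is even, then for all $x,y\notin S$,*
$$(K_m-N(S))_{xy}=\chi_S(x)\chi_S(y)\operatorname{sign}(x-y).$$

*(b) Let $S_1,\dots,S_t$ be any seeds, and let $u$ items lie in none of them. Every convex combination $\widehat A$ of the $N(S_i)$ satisfies*
$$\|K_m-\widehat A\|_F^2\ge\frac{u^2}{3t}-u.$$

Theorem 2 of [1] concerns the output $T$ of their Algorithm 1 and a rank-$r$ ground truth $T_0$. For $k\ge c\mu r\log(m)\log(1/\delta)/\epsilon^2$, it asserts that with probability at least $(1-\delta)(1-\delta-0.2)$,
$$\|T-T_0\|_F\le(2+3\epsilon)\,\mathcal E,\qquad \mathcal E^2=\|T_S-T_{0,S}\|_F^2+2\|T_A-T_{0,A}\|_F^2.$$
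Here $\mu$ is the coherence, and the subscripts $S,A$ denote the two upper blocks in (1).

**Corollary.** *Fix an even $r\ge4$, and let $m\to\infty$ through multiples of $r$, with $1\le k=o(m)$. Suppose that all $n$ inputs equal $K_m$, and that subproblems (5) and (6) of [1] are solved exactly with $n\lambda>1$. There is a decomposition $K_m=T_0+E_0$ such that $T_0$ has rank $r$ and coherence $\mu\le r$, fewer than a $1/r$ fraction of the entries of $E_0$ are nonzero, and for large $m$ every seed of size $k$ gives*
$$\|T-T_0\|_F\ge\frac1{20}\sqrt{\frac{rm}{k}}\;\mathcal E>0.$$

Thus the asserted bound can hold with probability zero. Multiplying it by the natural normalization $\sqrt{m/k}$ does not repair it. The condition $n\lambda>1$ includes the value $\lambda=100$ used in the simulations of [1]. Our $E_0$ is block diagonal, which Theorem 2 of [1] permits, since it makes no assumption on the support.

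The main theorem determines the optimal factor for one seed.

**Theorem 2.** *Let $r,q$ be even, $2\le r\le q\le k$, and $s=\min\{q-r+2,\ r\}$. Then*
$$\frac{r}{5\sqrt s}\le\gamma_{\rm spec}(r,q,k)\le\gamma_{\rm trunc}(r,q,k)\le\sqrt{\frac{(r+s)(r+s-1)}{s}}\le\frac{2r}{\sqrt s}.$$
*Moreover,*
$$\gamma_{\rm spec}(r,q,k)\ge\frac\pi4\sqrt r,\qquad \gamma_{\rm trunc}(r,q,k)\ge\frac\pi2\sqrt r,\qquad \gamma_{\rm trunc}(r,r,k)\ge\cot\frac{\pi}{2r+4}.$$

The last theorem determines how much averaging helps.

**Theorem 3.** *For every skew-symmetric $A$ and even $j\ge r$, our Algorithm 1 satisfies*
$$\mathbb E\|A-\widehat A\|_F^2\le\Big(1+\frac jt\Big)\frac{j+2}{j+2-r}\,\tau_r(A).\tag{4}$$
*For every $k\ge2r-2$ and $t\ge1$,*
$$\max\Big\{1,\frac{\pi^2r}{12t}\Big\}\le\gamma_{\rm ens}(r,k,t)^2\le2+\frac{4r}{t}.$$
*The lower bound holds for every $k$.*

In particular, for $0<\epsilon\le1$, an average of $O(r/\epsilon^2)$ reconstructions from seeds of size $O(r/\epsilon)$ attains factor $1+\epsilon$. Its rank may exceed $r$.

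**Remark.** The failure on $K_m$ comes from using one index set for both rows and columns. Split the items into $k$ consecutive blocks of size $b\ge2$. Let $I$ contain the first item of each block and $J$ the last, and write $K=K_m$. Then $K_{I,J}$ is $K_k$ minus the identity, so it is invertible.

In $K_{:,J}K_{I,J}^{-1}K_{I,:}$, each row outside $J$ is replaced by the first row of its block. Each row in $J$ is replaced by the mean of the first rows of its block and the next, using minus row 1 after the last block. At most $b+1$ entries change in each row, each by at most 2. The squared error is therefore $O(m^2/k)$, against $(m-k)(m-k-1)$ in Theorem 1(a).

## 7. Numerical Values

Table 1 evaluates Theorem 2. The value $r=20$ is the rank parameter in the object categorization experiments of [1].

Table 1. Intervals containing $\gamma_{\rm trunc}(r,q,k)$ for every $k\ge q$.

| $r$ | $q=r$ | $q\ge2r-2$ |
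|---|---|---|
| 2 | [2.41, 2.45] | [2.22, 2.45] |
| 10 | [7.59, 8.13] | [4.96, 6.17] |
| 20 | [13.98, 15.20] | [7.02, 8.84] |

These are matrix errors. They do not contradict the ranking accuracy or the running times reported in [1].

## 8. Conclusions

For skew-symmetric matrices, one principal seed with a spectral core loses a worst-case factor of order at least $\sqrt r$, and $2r-2$ landmarks attain this order. Averaging $\Theta(r)$ plain reconstructions is necessary and sufficient for a constant factor.

The exact constants remain open. Our lower bounds do not cover regularized cores on incoherent inputs, rescaled landmarks, or general fitted cores. The corollary concerns exact solutions of the convex subproblems, and does not analyze the rank-capped solver of [1].

## Supplementary Material

### A. Facts about comparison matrices

**Lemma 1.** *For even $M$, the singular values of $K_M$ are $\cot\frac{\pi w}{2M}$ for $w=1,3,\dots,M-1$, each twice. In particular, $K_M$ is invertible. If $r<M$, then*
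$$\tau_r(K_M)\le\min\Big\{\frac{4M^2}{\pi^2r},\ \frac{\pi^2(M-r)^3}{12r^2}\Big\}.$$

*Proof.* If $\omega^M=-1$, then
$$\sum_y\operatorname{sign}(x-y)\,\omega^y=\sum_{i=1}^{M-1}\omega^{x-i}=\frac{\omega+1}{\omega-1}\,\omega^x.$$
This gives all $M$ eigenvalues. Since $K_M$ is normal, their moduli are its singular values.

By convexity of $\cot^2$,
$$\tau_r(K_M)\le\int_r^M\cot^2\frac{\pi w}{2M}\,dw.$$
The first bound follows from $\cot\theta\le1/\theta$. For the second, $\cot\theta\le(\pi/2-\theta)/(2\theta/\pi)$ gives $\cot\frac{\pi w}{2M}\le\frac{\pi(M-w)}{2r}$ on $[r,M]$. Square and integrate. ∎

**Lemma 2.** *For a set $U$ of $p\ge1$ integers and any $f\in\mathbb R^U$,*
$$\sum_{x,y\in U}\big(\operatorname{sign}(x-y)-f_x+f_y\big)^2\ge\frac{(p-1)(p-2)}3.$$

*Proof.* We may assume $\sum_x f_x=0$. Let $g=K_p\mathbf 1$, so $g_i=2i-p-1$ and $\|g\|^2=p(p^2-1)/3$. The sum equals
$$p(p-1)-4\langle f,g\rangle+2p\|f\|^2\ \ge\ p(p-1)-\frac{2\|g\|^2}{p}=\frac{(p-1)(p-2)}3.\qquad∎$$

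For the next two lemmas, write $K=K_M$, with $M$ arbitrary. Fix $S=\{s_1<\dots<s_\ell\}$ with $\ell\ge1$ and a skew-symmetric $X\in\mathbb R^{\ell\times\ell}$. Put
$$Y=XK_\ell,\qquad B=K_{:,S}XK_{S,:}.$$
For $0\le a\le\ell$, let $v_a\in\mathbb R^\ell$ have its first $a$ entries equal to $1$ and the rest equal to $-1$. The vectors $\rho_x=K_{x,S}^T$ are
$$\rho_x=v_{a(x)}\quad(x\notin S),\qquad \rho_{s_i}=\tfrac12(v_{i-1}+v_i),\tag{5}$$
and $B_{xy}=-\rho_x^TX\rho_y$. Define
$$F(a,b)=-v_a^TXv_b,\qquad h_a=F(a,0).$$
Note that $F(a,b)=-F(b,a)$.

**Lemma 3.** *If $Y$ is upper triangular, then*

1. *$F(a,b)=(-1)^b(h_a-h_b)$ for $a\ge b$;*
2. *$h_a=0$ for even $a$;*
3. *$Y_{ii}=(h_{i-1}+h_i)/2$.*

*Proof.* The $i$th unit vector is $(v_i-v_{i-1})/2$, and column $j$ of $K_\ell$ is $-(v_{j-1}+v_j)/2$. Hence
$$4Y_{ij}=F(i,j)+F(i,j-1)-F(i-1,j)-F(i-1,j-1).\tag{6}$$
This vanishes for $i>j$. Summing over $j<i\le a$ gives
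$$F(a,j)+F(a,j-1)=F(j,j-1)\qquad(1\le j\le a).$$
Claim 1 holds for $b=0$ because $h_0=0$. If it holds for $b=j-1$, then
$$F(a,j)=(-1)^{j-1}\big[(h_j-h_{j-1})-(h_a-h_{j-1})\big]=(-1)^j(h_a-h_j).$$

Since $v_\ell=-v_0$, we have $h_\ell=0$ and $F(\ell,b)=-F(0,b)=h_b$. Claim 1 gives $F(\ell,b)=-(-1)^bh_b$, which proves claim 2.

Finally, (6) gives $2Y_{ii}=F(i,i-1)=(-1)^{i-1}(h_i-h_{i-1})$. By claim 2, this equals $h_{i-1}+h_i$. ∎

**Lemma 4.** *Suppose $Y$ is upper triangular and $\operatorname{rank}X\le q\le M-2$. With $d=M-q$,*
$$\|K-B\|_F^2\ge\frac{(d-2)^2}4-\frac13.$$
*If also $Y^2=Y$, then $\|K-B\|_F^2\ge d(d-1)$.*

*Proof.* A triangular matrix of rank at most $q$ has at most $q$ nonzero diagonal entries. Delete the landmarks $s_i$ with $Y_{ii}\ne0$. At least $d$ items remain. Let $U_1$ consist of the items $x\notin S$ with $h_{a(x)}\ne0$, and let $U_0$ be the other remaining items. Write $p_i=|U_i|$.

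For a remaining landmark $s_i$, claims 2 and 3 of Lemma 3 give $h_{i-1}=h_i=0$. Thus, by (5), each $\rho_x$ with $x\in U_0$ is a vector $v_a$ with $h_a=0$, or the mean of two such vectors. Claim 1 shows that $B$ vanishes on $U_0\times U_0$.

Items of $U_1$ lie in odd gaps. Claim 1 and antisymmetry give
$$B_{xy}=h_{a(y)}-h_{a(x)}\qquad(x,y\in U_1).$$

If $p_1=0$, the squared error on $U_0\times U_0$ is at least $d(d-1)$, which proves both assertions. Otherwise, Lemma 2 and Cauchy–Schwarz give
$$\begin{aligned}\|K-B\|_F^2&\ge p_0(p_0-1)+\tfrac13(p_1-1)(p_1-2)\\&=(p_0-\tfrac12)^2+\tfrac13(p_1-\tfrac32)^2-\tfrac13\\&\ge\tfrac14(p_0+p_1-2)^2-\tfrac13.\end{aligned}$$
Since $p_0+p_1\ge d\ge2$, the first assertion follows.

If $Y^2=Y$, its diagonal entries lie in $\{0,1\}$, so every $h_a$ lies in $\{0,2\}$. Then $B$ vanishes on $U_1\times U_1$ as well. Between $U_0$ and $U_1$, each entry of $B$ is $\pm2$ or the mean of two such numbers. All entries of $B$ on the remaining items therefore lie in $\{0,\pm2\}$. Each off-diagonal one differs from the entry $\pm1$ of $K$ by at least 1. ∎

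### B. Proof of Theorem 1

**Part (a).** The empty seed is immediate. Otherwise, apply Lemma 3 with $X=K_\ell^{-1}$ and $Y=I$. It gives $h_a=1-(-1)^a$, and hence $F(a,b)=1-(-1)^{a+b}$ for $a\ge b$. This proves the claim for $x>y$. Skew-symmetry gives the rest.

**Part (b).** Let $U$ be the set of the $u$ unused items, and assume $u\ge1$. Write $\circ$ for the entrywise product. We claim that for each of the seeds $S$, on $U\times U$,
$$K_m-N(S)=K_u\circ G_S,\tag{7}$$
where $G_S$ is positive semidefinite, has unit diagonal, and satisfies $\|G_S\|_F^2\ge u^2/3$. For even $|S|$, take $G_S=\chi_S\chi_S^T$.

Now let $\ell=|S|$ be odd. The matrix $W=K_\ell$ has rank $\ell-1$, and its kernel is spanned by $z=((-1)^i)_i$. Put $\Pi=I-zz^T/\ell$. Let $X_i$ be obtained by deleting row and column $i$ of $W$, inverting, and padding with zeros.

The matrix $W-WX_iW$ is skew-symmetric and supported on the entry $(i,i)$, so it is zero. Hence $\Pi X_i\Pi=W^+$, and by skew-symmetry
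$$X_i=W^++zw_i^T-w_iz^T\quad\text{for some }w_i\perp z.$$
Column $i$ of $X_i$ is zero. Applying $\Pi$ to that column gives $w_i=z_i(W^+)_{:,i}$. Therefore $\sum_iw_i=W^+z=0$, and
$$W^+=\frac1\ell\sum_iX_i.$$

By part (a), equation (7) holds with
$$G_S=\frac1\ell\sum_i\chi_{S\setminus\{s_i\}}\chi_{S\setminus\{s_i\}}^T.$$
Removing $s_i$ changes the sign of $\chi_S(x)\chi_S(y)$ exactly when $s_i$ lies between $x$ and $y$. There are $|a(x)-a(y)|$ such landmarks. Consequently,
$$(K_u\circ G_S)_{xy}=\chi_S(x)\chi_S(y)\Big(\operatorname{sign}(x-y)-\frac{2a(x)}\ell+\frac{2a(y)}\ell\Big).$$
Lemma 2 gives $\|G_S\|_F^2\ge(u-1)(u-2)/3+u\ge u^2/3$, proving the claim.

For convex weights $\alpha_i$, put $G=\sum_i\alpha_iG_{S_i}$. Positive semidefinite matrices have nonnegative inner products, so
$$\|G\|_F^2\ge\frac{u^2}3\sum_i\alpha_i^2\ge\frac{u^2}{3t}.$$
The squared error on $U\times U$ is $\|K_u\circ G\|_F^2=\|G\|_F^2-u$. ∎

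### C. Proof of the Corollary

For an input block $C$, the subproblem minimizes
$$\|T\|_*+n\lambda\|C-T\|_1\ \ge\ \|C\|_*+(n\lambda-1)\|C-T\|_1,$$
where we used $\|\cdot\|_*\le\|\cdot\|_1$. Its unique solution is $T=C$. The algorithm therefore outputs $N(S)$ for $A=K_m$.

Let $b=m/r$ and $T_0=K_r\otimes\mathbf 1_b\mathbf 1_b^T$, with compact SVD $U\Sigma V^T$. It has rank $r$. Every row of $U$ and $V$ has squared norm $r/m$. Also $UV^T=O\otimes(\mathbf 1_b\mathbf 1_b^T/b)$ for an orthogonal $O$, so its entries have modulus at most $r/m$. In the notation of [3], this says $\mu_0=1$ and $\mu_1\le\sqrt r$. Thus $T_0$ is $(r,r)$-coherent.

The matrix $E_0=K_m-T_0=I_r\otimes K_b$ has $b-1$ entries $\pm1$ in every row. Hence $0<\mathcal E^2\le2km/r$ for large $m$, and $\|E_0\|_F\le m/\sqrt r\le m/2$. Theorem 1(b), with $t=1$, gives
$$\|T-T_0\|_F\ge\Big(\frac1{\sqrt3}-\frac12-o(1)\Big)m.$$
The claim follows because $(1/\sqrt3-1/2)/\sqrt2>1/20$. ∎

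### D. Proof of Theorem 3

Decompose $\mathbb R^m$ into $\ker A$ and mutually orthogonal invariant planes on which $A^2=-\xi_iI$, with $\xi_1\ge\xi_2\ge\dots>0$. Let $e_p$ be the $p$th elementary symmetric polynomial in the $\xi_i$, and let $e_p^{(i)}$ be the same polynomial with $\xi_i$ omitted. From $\det(I+zA)=\prod_i(1+z^2\xi_i)$ we obtain
$$\sum_{|S|=2p}\det A_{S,S}=e_p.\tag{8}$$

If $\operatorname{rank}A\le j$, the algorithm draws invertible seeds of size $\operatorname{rank}A$, which exist by (8). Their Schur complements vanish, so the error is zero. Otherwise, put $p=j/2$. For an invertible seed $S$ of size $j$, write
$$R_S=A-N(S)=A-A_{:,S}A_{S,S}^{-1}A_{S,:}.$$

**Second moment.** For distinct $x,y\notin S$, the Schur complement on $\{x,y\}$ is a $2\times2$ skew-symmetric matrix. Thus, with $S'=S\cup\{x,y\}$,
$$\det A_{S',S'}=\det A_{S,S}\cdot(R_S)_{xy}^2.$$
Each $(j+2)$-set arises from at most $(j+2)(j+1)$ triples $(S,x,y)$, and all principal minors are nonnegative. Hence
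$$\mathbb E\|R_S\|_F^2\le(j+1)(j+2)\frac{e_{p+1}}{e_p}.\tag{9}$$

**Mean.** For any $S$, define the matrix $H_S$ by
$$(H_S)_{xy}=\det\begin{bmatrix}A_{S,S}&A_{S,y}\\A_{x,S}&A_{xy}\end{bmatrix}.$$
For an invertible seed, $H_S=\det(A_{S,S})R_S$. A singular seed matrix of even order has corank at least two, so its adjugate vanishes and $H_S=0$.

For real $z$, compute
$$\det\begin{bmatrix}I+zA&zA_{:,y}\\A_{x,:}&A_{xy}\end{bmatrix}$$
once by expansion in principal minors and once by a Schur complement. This gives
$$\sum_Sz^{|S|}H_S=\det(I+zA)\,A(I+zA)^{-1}.$$
The right side vanishes on $\ker A$. On plane $i$, it equals $A(I-zA)\prod_{l\ne i}(1+z^2\xi_l)$. Comparing coefficients of $z^{2p}$ shows that $\mathbb ER_S=(e_p^{(i)}/e_p)A$ on that plane.

Since $0\le e_p^{(i)}\le e_p$ and $\sum_i\xi_ie_p^{(i)}=(p+1)e_{p+1}$,
$$\|\mathbb ER_S\|_F^2=2\sum_i\xi_i\Big(\frac{e_p^{(i)}}{e_p}\Big)^2\le(j+2)\frac{e_{p+1}}{e_p}.\tag{10}$$

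**Upper bounds.** Every set of $p+1$ indices has at least $p+1-r/2$ members greater than $r/2$. Comparing monomials gives
$$(p+1-r/2)\,e_{p+1}\le e_p\sum_{i>r/2}\xi_i,$$
that is, $e_{p+1}/e_p\le\tau_r(A)/(j+2-r)$. By independence,
$$\mathbb E\|A-\widehat A\|_F^2=\frac1t\,\mathbb E\|R_S\|_F^2+\Big(1-\frac1t\Big)\|\mathbb ER_S\|_F^2.$$
Substituting (9) and (10) proves (4). Taking $j=2r-2$ gives $\gamma_{\rm ens}^2\le2+4r/t$.

**Lower bounds.** Apply Theorem 1(b), with $u\ge m-tk$, and Lemma 1 to $K_m$. Letting even $m\to\infty$ gives $\gamma_{\rm ens}^2\ge\pi^2r/(12t)$.

For $A=I_{m/2}\otimes K_2$, every reconstruction vanishes on the diagonal blocks that meet no seed. The squared error is at least $m-2tk$, while $\tau_r(A)=m-r$. Letting $m\to\infty$ gives $\gamma_{\rm ens}\ge1$. ∎

### E. Proof of Theorem 2

For the upper bound, apply (4) with $t=1$ and $j=r+s-2$. This $j$ is even and lies between $r$ and $q$. The core is the inverse of the seed matrix, so it is truncated and has rank at most $q$. Also $\gamma_{\rm spec}\le\gamma_{\rm trunc}$ by definition.

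The lower bounds rest on the following lemma.

**Lemma 5.** *Fix an even $M\ge q+2$ and put $d=M-q$. Let $\beta=(d-2)^2/4-1/3$ for spectral cores, and $\beta=d(d-1)$ for truncated cores. For every $\beta'<\beta$ there is an $L_0$, independent of $k$, with the following property. If $L\ge L_0k$, then every seed $J$ of at most $k$ items and every core $Z$ of the given type and rank at most $q$ satisfy*
$$\|A^{M,L}-N(J,Z)\|_F^2>\beta'.$$

*Proof.* Write $K=K_M$ and assume $L>k$. The empty seed has squared error $M(M-1)\ge\beta$, so let $J$ be nonempty.

Suppose $J$ meets the classes $S=\{s_1<\dots<s_\ell\}$, with $c_i\in[1,k]$ items in class $s_i$. Put $Q=P_{J,S}$. Then
$$W=QK_\ell Q^T,\qquad D:=Q^TQ=\operatorname{diag}(c_iL^{-s_i}).$$
Set
$$X=Q^TZQ,\qquad Y=XK_\ell,\qquad B=K_{:,S}XK_{S,:}.$$
The matrix $X$ is skew-symmetric and has rank at most $q$.

On the unsampled items, the error matrix agrees with $P(K-B)P^T$. At least a $1-k/L$ fraction of each class is unsampled. Therefore
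$$\|A^{M,L}-N(J,Z)\|_F^2\ge(1-k/L)^2\,\|K-B\|_F^2.\tag{11}$$

Multiply $ZW=WZ$ by $Q^T$ on the left and $Q$ on the right. This gives $XK_\ell D=DK_\ell X$. Since $X$ and $K_\ell$ are skew-symmetric, $K_\ell X=Y^T$, and so $YD=DY^T$. For $i>j$ it follows that
$$|Y_{ij}|=\frac{D_{ii}}{D_{jj}}\,|Y_{ji}|\le\frac kL\,|Y_{ji}|.\tag{12}$$
If $Z$ is truncated, then also $Y^2=Q^TZWZQK_\ell=Y$.

Suppose the lemma fails. Then there is a sequence of choices $(k,L,J,Z)$ with $k/L\to0$ and squared error at most $\beta'$. Pass to a subsequence on which $S\subseteq[M]$ is fixed.

By (11), the matrices $B$ are bounded. Since $K$ is invertible, $K_{:,S}$ has full column rank, so the matrices $X$ are bounded too. Pass to a subsequence on which $X$ converges.

The limit is skew-symmetric and has rank at most $q$. Its matrix $Y$ is upper triangular by (12), and is idempotent in the truncated case. By (11), its matrix $B$ satisfies $\|K-B\|_F^2\le\beta'<\beta$. This contradicts Lemma 4. ∎

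Since $\tau_r(A^{M,L})=\tau_r(K_M)$, Lemma 5 gives, for every even $M\ge q+2$,
$$\gamma_{\rm spec}^2\ge\frac{(M-q-2)^2/4-1/3}{\tau_r(K_M)},\qquad\gamma_{\rm trunc}^2\ge\frac{(M-q)(M-q-1)}{\tau_r(K_M)}.\tag{13}$$
It remains to choose $M$.

**Large $M$.** Let $M\to\infty$ and use the first bound of Lemma 1. This gives $\gamma_{\rm spec}^2\ge\pi^2r/16$ and $\gamma_{\rm trunc}^2\ge\pi^2r/4$. In particular, $\gamma_{\rm spec}\ge r/(5\sqrt s)$ when $s=r$.

**The case $s=q-r+2$.** Take $M=r+3s$, so that $M-q-2=2s$. Since $s\ge2$, the second bound of Lemma 1 gives
$$\gamma_{\rm spec}^2\ge\frac{11s^2/12}{27\pi^2s^3/(12r^2)}=\frac{11}{27\pi^2}\cdot\frac{r^2}s>\frac{r^2}{25s}.$$

**The case $q=r$.** Take $M=r+2$. By Lemma 1, $\tau_r(K_M)=2\tan^2\frac{\pi}{2r+4}$. Then (13) gives $\gamma_{\rm trunc}(r,r,k)\ge\cot\frac\pi{2r+4}$. ∎
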